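# Stability without Invertibility in Analytic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable Opponent Shaping (SOS) is known to converge locally to stable fixed points of a differentiable game, provided the game Hessian is invertible there. We remove this assumption for all games with real-analytic losses. As in the original analysis of SOS, stability means that the Hessian is positive semi-definite in a neighbourhood. For small learning rates, SOS started near such a point stays near it and converges to a stable fixed point. The Hessian may have any rank, and the point need not be isolated.

An even integer $K$, read off from the Taylor series, determines the speed. Convergence is geometric if $K=2$. Otherwise the error after $t$ steps is $O(t^{-1/(K-2)})$, and in every such game this order is attained on an open set of initialisations. The bound on the learning rate depends only on $K$ and the Hessian at the point. The results extend to smooth games under a non-flatness condition, which we show cannot be dropped. Lookahead, Consensus Optimisation and Symplectic Gradient Adjustment obtain the same guarantees for suitable parameters.

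## Contents

1. Introduction
2. Multi-Loss Optimisation
3. Theoretical Results
4. Stable Opponent Shaping
5. Conclusion

A. Linear Algebra

B. Analysis and Topology

# Chapter 1. Introduction

Gradient descent on a single loss does not need a non-degenerate minimum. If the loss is real-analytic, Łojasiewicz's inequality forces descent methods to converge even where the Hessian is singular [Abs]. The argument relies on one function that decreases at every step. When several agents each minimise their own loss, the problem supplies no such function.

Local guarantees for games have instead come from linearisation. Letcher [Let] introduced Stable Opponent Shaping (SOS), which combines the opponent shaping of LOLA [Foe] with the stability of lookahead [Zha]. The main theorem [Let, Th. 4.2] states that SOS converges locally to stable fixed points for small learning rates. It rests on Ostrowski's Theorem [Ort, 10.1.3] and assumes that the game Hessian is invertible [Let, Rem. 2.12]. The same assumption is made in the conference version [Let2], and in the later analysis of polymatrix competitive gradient descent [Ma]. It already fails in the humility game, the example that SOS was designed to solve.

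The closest results for singular Hessians are those of [Nag], [Mes2] and [Azi, App. I]. They allow a manifold of fixed points, but require the linearisation to contract in all transverse directions. In another direction, the extragradient method converges for monotone Lipschitz fields with a zero, however degenerate, because its distance to solutions decreases [Kor]. This argument extends to symmetric metrics whose increases are summable [Com]. It does not cover SOS, which multiplies the gradient by a non-symmetric, state-dependent matrix and then adds a shaping term.

Our aim is to remove invertibility while leaving the algorithm unchanged. Theorem 4.1 does so for all analytic games, and for smooth games at points that are not *flat*. It also finds the exact worst-case order of convergence whenever this is not geometric. To our knowledge, it is the first general guarantee for SOS at points where the linearisation fails to contract transversally to the fixed points.

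We use the definition of stability from [Let], which asks for a positive semi-definite Hessian *near* the fixed point. In [Let2] this is only asked *at* the point, and invertibility is described as unavoidable. Under that weaker definition some further assumption is indeed needed, as the single loss $x^3$ shows.

Chapter 2 introduces the setting and the type of a fixed point. Chapter 3 proves a normal form for stable fixed points and deduces a singular version of Ostrowski's Theorem. Chapter 4 applies it to SOS, and constructs a flat game in which SOS fails for every small learning rate.

# Chapter 2. Multi-Loss Optimisation

Norms are Euclidean, and 'smooth' means $C^\infty$. For a real square matrix $M$, not necessarily symmetric, $M\succeq0$ means $\langle u,Mu\rangle\ge0$ for all $u$.

## 2.1 Differentiable Games

The following notions are taken from [Bal] and [Let].

**Definition 2.1.** A *game* has $n$ players, where player $i$ controls $\theta^i\in\mathbb R^{d_i}$ and has a loss $L^i$ depending on $\theta=(\theta^1,\dots,\theta^n)\in\mathbb R^d$. It is *smooth* or *analytic* if all losses are. Its *simultaneous gradient* and *Hessian* are
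$$\xi=(\nabla_1L^1,\dots,\nabla_nL^n)\qquad\text{and}\qquad H=\nabla\xi .$$
We write $H=H_d+H_o$ for the splitting into diagonal and off-diagonal blocks, and $H=S+A$ for the splitting into symmetric and antisymmetric parts. The matrix $H_d$ is symmetric.

**Definition 2.2.** A *fixed point* is a zero of $\xi$. It is a *stable fixed point* (SFP) if $H\succeq0$ on some open ball $B$ around it.

Integrating $H$ along segments shows that $\xi$ is then *monotone* on $B$:
$$\langle\xi(\theta)-\xi(\theta'),\theta-\theta'\rangle\ge0\qquad\text{for all }\theta,\theta'\in B .$$

## 2.2 Singular Stable Fixed Points

Let $\bar\theta$ be an SFP of a smooth game. Write $\bar H=H(\bar\theta)$ and $N=\ker\bar H$.

**Definition 2.3.** The *order* $\kappa(u)$ of a vector $u\notin N$ is $2$. For $u\in N$, it is the order of vanishing at $\tau=0$, possibly infinite, of
$$\tau\mapsto\langle\xi(\bar\theta+\tau u),\tau u\rangle .$$
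The *type* $K$ of $\bar\theta$ is the largest finite order, or $2$ if there is none.

The function above is non-negative, so finite orders are even. Corollary 3.4 shows that only finitely many orders occur, so $K$ is well-defined.

**Definition 2.4.** The point $\bar\theta$ is *flat* if, for some $u$, the map $\tau\mapsto\xi(\bar\theta+\tau u)$ has zero Taylor series at $0$ but does not vanish identically near $0$.

An SFP of an analytic game is never flat, and neither is an SFP with invertible Hessian.

**Example 2.5.** The humility game [Let, Ex. 2.27] has losses $(x+y)^2/2-10x$ and $(x+y)^2/2-10y$. Every entry of $H$ equals $1$, so $H$ is singular. The SFP form the line $x+y=10$ and have type $2$.

**Example 2.6.** Let three players control $x,u,v$, with losses
$$L^1=x^8/8,\qquad L^2=x^4uv+(u^2+v^2)^2/4,\qquad L^3=-x^4uv+(u^2+v^2)^2/4 .$$
Put $w=(u,v)$. For $(s,h)\in\mathbb R\times\mathbb R^2$ we have
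$$\langle(s,h),H(s,h)\rangle\ge7x^6s^2-4|x^3s|\,\|w\|\|h\|+\|w\|^2\|h\|^2\ge0,$$
so the origin is an SFP. The game has no potential, and $\bar H=0$. Since $\langle\xi(\theta),\theta\rangle=x^8+\|w\|^4$, the type is $8$.

## 2.3 Second-Order Gradient Methods

Every algorithm we consider has the form
$$\theta_{t+1}=\theta_t-\alpha X(\theta_t)\xi(\theta_t)+r(\theta_t)\tag{2.1}$$
with learning rate $\alpha>0$. Consensus Optimisation (CO) [Mes], Symplectic Gradient Adjustment (SGA) [Bal], symmetric lookahead (SLA) [Let] and lookahead (LA) [Zha] have $r=0$ and
$$X_{\rm CO}=I+\gamma H^\intercal,\quad X_{\rm SGA}=I+\lambda A^\intercal,\quad X_{\rm SLA}=I-\alpha H,\quad X_{\rm LA}=I-\alpha H_o .$$

SOS [Let] has $X=X_{\rm LA}$ and $r=\alpha^2p\chi$. The shaping term $\chi$ has blocks $\chi^i=\sum_{j\ne i}H_{ji}^\intercal\nabla_jL^i$, and the weight $p=\min\{p_1,p_2\}$ depends on hyperparameters $a,b\in(0,1)$:
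$$p_1=\begin{cases}\min\Big\{1,\dfrac{a\|X\xi\|^2}{\langle\alpha\chi,X\xi\rangle}\Big\}&\text{if }\langle\chi,X\xi\rangle>0,\\1&\text{otherwise,}\end{cases}\qquad p_2=\begin{cases}\|\xi\|^2&\text{if }\|\xi\|<b,\\1&\text{otherwise.}\end{cases}$$

Fixed points need not be isolated, so the limit may depend on the initialisation. The next definition collects the properties we shall prove.

**Definition 2.7.** An algorithm *converges locally at $\bar\theta$ with type $K$* if there are a neighbourhood $U$ of $\bar\theta$ and constants $C,c>0$ such that the following hold.

1. For every $\theta_0\in U$, the iterates satisfy $\|\theta_t-\bar\theta\|\le C\|\theta_0-\bar\theta\|$ and converge to an SFP $\theta_\infty$.
2. For every $\theta_0\in U$ and $t\ge1$,
$$\|\theta_t-\theta_\infty\|\le\begin{cases}Ce^{-ct}&\text{if }K=2,\\Ct^{-1/(K-2)}&\text{if }K>2.\end{cases}$$
3. If $K>2$, then $\liminf_t t^{1/(K-2)}\|\theta_t-\theta_\infty\|>0$ for all $\theta_0$ in an open subset of $U$ whose closure contains $\bar\theta$.

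If $\bar\theta$ is an isolated fixed point, part 1 gives $\theta_\infty=\bar\theta$ once $U$ is small.

# Chapter 3. Theoretical Results

Throughout this chapter, $\bar\theta=0$ is a non-flat SFP of a smooth game. By Proposition A.1, the matrix $\bar H$ has range $N^\perp$ and is invertible on it.

## 3.1 Normal Form

Schulz [Sch] showed that a smooth convex function of finite type is, after a rotation, a weighted homogeneous polynomial plus higher-order terms. We borrow the idea of sorting directions by their order of vanishing. Our field need not be a gradient and may vanish on a subspace, so the proofs below work directly with monotonicity.

**Definition 3.1.** Let $E=\bigoplus_kE_k$ be a finite orthogonal sum indexed by integers $k\ge2$, and write $w=\sum_kw_k$ accordingly. For $\epsilon>0$ put
$$D_\epsilon w=\sum_k\epsilon^{1/k}w_k,\qquad\rho(w)=\sum_k\|w_k\|^k,$$
so that $\rho(D_\epsilon w)=\epsilon\rho(w)$. A polynomial map $\zeta:E\to E$ is *homogeneous* if $D_\epsilon\zeta(D_\epsilon w)=\epsilon\zeta(w)$ for all $\epsilon$ and $w$. Equivalently, its components satisfy $\zeta_k(D_\epsilon w)=\epsilon^{1-1/k}\zeta_k(w)$.

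**Proposition 3.2.** Let $\zeta$ be a monotone polynomial map on a Euclidean space, with $\zeta(0)=0$ and $M=\nabla\zeta(0)$.

(a) If $\langle\zeta(u),u\rangle=0$, then $\zeta(u)=Mu$.

(b) If $\zeta(u)=0$, then $\langle\zeta(x),u\rangle=0$ and $\zeta(x+\tau u)=\zeta(x)$ for all $x$ and $\tau$.

(c) If $\zeta$ is homogeneous and $\zeta(u)=0$, then $\zeta(u_k)=0$ for each $k$.

*Proof.* (a) The polynomial $\tau\mapsto\langle\zeta(\tau u),u\rangle$ is non-decreasing and vanishes at $0$ and $1$, so it is zero. Hence $\langle Mu,u\rangle=0$, and $Mu=-M^\intercal u$ by Proposition A.1. Monotonicity between $x$ and $\tau u$ gives
$$\langle\zeta(x),x\rangle-\tau\langle\zeta(x),u\rangle-\langle\zeta(\tau u),x\rangle\ge0 .\tag{3.1}$$
The left side vanishes at $x=0$, so its gradient in $x$ vanishes there. This says $\zeta(\tau u)=-\tau M^\intercal u=\tau Mu$.

(b) By the last identity, $\zeta(\tau u)=0$ for all $\tau$. Letting $\tau\to\pm\infty$ in (3.1) gives $\langle\zeta(x),u\rangle=0$. Differentiating gives $\nabla\zeta(x)^\intercal u=0$. Since $\nabla\zeta(x)\succeq0$, Proposition A.1 yields $\nabla\zeta(x)u=0$.

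(c) By (b), the zeros of $\zeta$ form a linear subspace. It is invariant under $D_{1/2}$, whose eigenspaces are the $E_k$. It is therefore the sum of its intersections with them. □

The next result shows that orders along finitely many lines control all mixed Taylor coefficients.

**Proposition 3.3.** Take any $u_1,\dots,u_m\in\mathbb R^d$ and integers $2\le k_i\le\kappa(u_i)$. Define $U_\epsilon:\mathbb R^m\to\mathbb R^d$ by $U_\epsilon x=\sum_i\epsilon^{1/k_i}x_iu_i$. As $\epsilon\to0$, the maps
$$g_\epsilon(x)=\epsilon^{-1}U_\epsilon^\intercal\,\xi(U_\epsilon x)$$
converge locally uniformly to a monotone polynomial map.

*Proof.* On any bounded set, $g_\epsilon$ is monotone for small $\epsilon$. Let $k=\max_ik_i$, and expand $\xi$ with Taylor remainder $O(\|\theta\|^k)$. The remainder contributes $O(\epsilon^{1/k})$ to $g_\epsilon$, so locally uniformly
$$g_\epsilon=\sum_\nu\epsilon^\nu h_\nu+o(1).$$
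The sum runs over finitely many real exponents, and each $h_\nu$ is a polynomial map vanishing at $0$. It suffices to show that $h_\nu=0$ for $\nu<0$.

Suppose not, and take the least $\nu$ with $h_\nu\ne0$. Then $h_\nu=\lim\epsilon^{-\nu}g_\epsilon$ is monotone. The entries of $\nabla g_\epsilon(0)$ are
$$\epsilon^{1/k_i+1/k_j-1}\langle u_i,\bar Hu_j\rangle .$$
They vanish unless $u_i,u_j\notin N$, in which case $k_i=k_j=2$. So the linear terms all belong to $h_0$, and $\nabla h_\nu(0)=0$.

For the standard basis vectors $e_i$, the assumption $k_i\le\kappa(u_i)$ gives $\langle g_\epsilon(e_i),e_i\rangle=O(1)$. Hence $\langle h_\nu(e_i),e_i\rangle=0$. By Proposition 3.2(a) we have $h_\nu(e_i)=0$, and by (b) the $i$th component of $h_\nu$ vanishes identically. This holds for every $i$, a contradiction. □

**Corollary 3.4.** The sets $N_k=\{u:\kappa(u)\ge k\}$ are linear subspaces, and
$$\mathbb R^d=N_2\supseteq N_3=N\supseteq\dots\supseteq N_{K+1}=Z,\qquad\text{where }Z=\{u:\kappa(u)=\infty\}.$$
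Moreover, $\xi$ vanishes on a neighbourhood of $0$ in $Z$.

*Proof.* The identities $N_2=\mathbb R^d$ and $N_3=N$ are immediate. For $k\ge3$ and $u,v\in N_k$, apply Proposition 3.3 to $u,v$ with exponents $k,k$. Boundedness of $\langle g_\epsilon(x),x\rangle$ says that $x_1u+x_2v\in N_k$. A decreasing chain of subspaces stabilises, so $K$ is finite.

Now take $u\in Z$ and any $v$, with exponents $k$ and $2$. Boundedness of the second component of $g_\epsilon(\pm1,0)$ gives $\langle\xi(\tau u),v\rangle=O(|\tau|^{k/2})$. This holds for all $k$ and $v$, so non-flatness gives $\xi(\tau u)=0$ for small $|\tau|$. Apply this to a basis of $Z$, and use that the zeros of $\xi$ in $B$ form a convex set (Proposition B.1). □

From now on, let
$$E_k=N_k\cap N_{k+1}^\perp\quad(2\le k\le K),\qquad E=\bigoplus_kE_k=Z^\perp .$$
In particular $E_2=N^\perp$. We write $\theta=w+z$ with $w\in E$ and $z\in Z$, and abbreviate $\rho=\rho(w)$. The components of $\xi$ in $E_k$, $E$ and $Z$ are $\xi_k$, $\xi_E$ and $\xi_Z$. If $E=0$, then $\xi$ vanishes near $0$ and everything below is trivial, so we assume $E\ne0$.

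**Theorem 3.5** (Normal form). There is a monotone homogeneous polynomial map $\zeta:E\to E$, with linear part $\bar H|_E$, such that
$$\langle\zeta(w),w\rangle+\|\zeta_2(w)\|^2>0\qquad\text{for all }w\ne0,\tag{3.2}$$
and such that, as $\theta\to0$,
$$\xi_k(\theta)=\zeta_k(w)+o(\rho^{1-1/k}),\qquad\xi_Z(\theta)=O(\rho).\tag{3.3}$$

*Proof.* Extend $D_\epsilon$ by the identity on $Z$, and put $\xi^\epsilon(\theta)=\epsilon^{-1}D_\epsilon\xi(D_\epsilon\theta)$. Apply Proposition 3.3 to the union of orthonormal bases of the $E_k$, with exponent $k$ on $E_k$. This shows that $\xi^\epsilon_E$ converges on $E$ to a monotone polynomial map $\zeta$. Its linear part is $\bar H|_E$, and it is homogeneous because $\xi^{\epsilon\epsilon'}(\theta)=\epsilon^{-1}D_\epsilon\xi^{\epsilon'}(D_\epsilon\theta)$.

*Positivity.* Both terms in (3.2) are non-negative, so suppose both vanish. By Proposition 3.2(a), $\zeta(w)=\bar Hw_2\in E_2$. Since $\zeta_2(w)=0$, we obtain $\zeta(w)=0$ and $w_2=0$. By part (c), $\zeta(w_k)=0$ for each $k$. But a non-zero $w_k$ with $k>2$ has order exactly $k$, so
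$$\langle\zeta(w_k),w_k\rangle=\lim_{\tau\downarrow0}\tau^{-k}\langle\xi(\tau w_k),\tau w_k\rangle\ne0 .$$
Hence $w=0$.

*Bounds along $Z$.* Choose $r_0>0$ such that $Z_0=\{z\in Z:\|z\|\le r_0\}$ lies in $B$ and consists of fixed points. Then $\xi^\epsilon$ vanishes on $Z_0$. It is monotone on any bounded subset of $E+Z_0$ once $\epsilon$ is small. Comparing $w\in E$ with the points of $Z_0$ gives
$$r_0\|\xi_Z^\epsilon(w)\|\le\langle\xi^\epsilon_E(w),w\rangle .$$
So all components of $\xi^\epsilon$ stay bounded on bounded subsets of $E$ as $\epsilon\to0$.

Let $\Sigma=\{w\in E:\rho(w)=1\}$ and $R=\max_\Sigma\|w\|$, and let $\Gamma=Z_0\cup\{w'\in E:\|w'\|\le4R\}$. Take $x=w+z$ with $w\in\Sigma$ and $\|z\|\le r_0/4$. For $x'\in\Gamma$,
$$\langle\xi^\epsilon(x),x'-x\rangle\le\langle\xi^\epsilon(x'),x'-x\rangle\le C,$$
where $C$ is independent of $x$, $x'$ and small $\epsilon$. The left side is affine in $x'$, so it is at most $C$ on the convex hull of $\Gamma$. This hull contains the ball of radius $\min\{R,r_0/4\}$ about $x$. Hence $\xi^\epsilon(x)$ is uniformly bounded.

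*Convergence along $Z$.* We claim that $\xi^\epsilon_E(w+z)\to\zeta(w)$ uniformly for $w\in\Sigma$ as $(\epsilon,z)\to0$. By compactness, it is enough to consider sequences along which $w$ converges to some $w^*$ and $\xi_E^\epsilon(w+z)$ converges to some $v$. Fix $w'\in E$ and pass to the limit in the monotonicity inequality between $w'$ and $w+z$. The $Z$-components of $\xi^\epsilon$ are bounded and $z\to0$, so
$$\langle\zeta(w')-v,w'-w^*\rangle\ge0 .$$
Proposition B.1 gives $v=\zeta(w^*)$, proving the claim.

Finally, take $\theta=w+z$ near $0$ with $w\ne0$. Set $\epsilon=\rho(w)$ and $\hat w=D_\epsilon^{-1}w\in\Sigma$. Then
$$\xi_k(\theta)=\epsilon^{1-1/k}\xi_k^\epsilon(\hat w+z),\qquad\xi_Z(\theta)=\epsilon\,\xi_Z^\epsilon(\hat w+z),$$
which gives (3.3). For $w=0$, all terms vanish. □

In particular, as $\theta\to0$,
$$\xi_k=O(\rho^{1-1/k}),\qquad\|\xi\|^2=O(\rho),\qquad\xi=\xi_2+o(\rho^{1/2}).\tag{3.4}$$

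## 3.2 Adapted Coordinates

The normal form does not by itself make $\|w\|$ decrease, because $X$ mixes components of very different sizes. Consider $\xi=(x^7,y^3)$. Any non-zero upper-right entry of $X$ puts a multiple of $xy^3$ into $\langle\theta,X\xi\rangle$. Along $y=\pm x^2$, this overwhelms the useful part $x^8+y^4$.

We remove the mixing by a nonlinear change of coordinates. The construction resembles Fermi coordinates, iterated along the subspaces $N_k$, with the non-symmetric matrix $X^{-1}$ in place of a metric. Write $\Pi_l$ for the orthogonal projection onto $N_l$, so that $\Pi_3$ projects onto $N$.

**Proposition 3.6.** Let $X$ be smooth near $0$. Assume that $\bar X=X(0)$ is invertible and $\|\Pi_3(\bar X^{-1}-I)\Pi_3\|\le\delta<1$. Then near $0$ there are smooth maps $y_k$ into $E_k$, for $3\le k\le K$, and $y_Z$ into $Z$, with the following properties.

(a) $y_k(\theta)=w_k$ for $\theta\in N_k$, and $y_Z(\theta)=\theta$ for $\theta\in Z$.

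(b) There are linear maps $T_k:E_k\to E_k$ with $\|T_k-I\|\le\delta/(1-\delta)$ such that
$$\nabla y_k\,X\xi=T_k\zeta_k(w)+o(\rho^{1-1/k}),\qquad\nabla y_Z\,X\xi=O(\rho).$$

*Proof.* Let $G=X^{-1}$ and $G_l=\Pi_lG|_{N_l}$. Each $G_l$ is invertible near $0$, since $G_2=G$ and $\|G_l(0)-I\|\le\delta$ for $l\ge3$. To treat $y_Z$ at the same time, write $E_{K+1}=Z$ and fix $3\le k\le K+1$.

We define a map $y$ into $E_k$ successively on $N_k,N_{k-1},\dots,N_2$. Once it is defined on $N_l$, put
$$J_l(\theta)=\nabla(y|_{N_l})(\theta)\,G_l(\theta)^{-1}\Pi_l\qquad(\theta\in N_l).$$
On $N_k$, let $y$ be the orthogonal projection onto $E_k$. Extend from $N_{l+1}$ to $N_l=N_{l+1}\oplus E_l$ by
$$y(\theta+v)=y(\theta)+J_{l+1}(\theta)G(\theta)v\qquad(\theta\in N_{l+1},\ v\in E_l).$$

Consider the identity $\nabla y(\theta)h=J_{l+1}(\theta)G(\theta)h$ at a point $\theta\in N_{l+1}$. It holds for $h\in E_l$ by construction, and for $h\in N_{l+1}$ by definition of $J_{l+1}$. Since $J_{l+1}=J_{l+1}\Pi_l$, it follows that $\nabla(y|_{N_l})=J_{l+1}G_l$ at $\theta$. Thus $J_l=J_{l+1}$ on $N_{l+1}$.

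The final map $y$ satisfies (a), and $J:=J_2=\nabla y\,X$ agrees with $J_l$ on $N_l$ for every $l\le k$. For $l<k$, the restriction $J(\theta)|_{E_l}$ therefore vanishes whenever $\theta\in N_{l+1}$. By smoothness,
$$\|J(\theta)|_{E_l}\|=O\big(\operatorname{dist}(\theta,N_{l+1})\big)=O\Big(\sum_{j\le l}\|w_j\|\Big)=O(\rho^{1/l}).$$
By (3.4), we obtain $J\xi_l=O(\rho)$ for all $l<k$. Also $J\xi_Z=O(\rho)$ by (3.3). This proves (b) for $y_Z$.

For $k\le K$, the components with $k<l\le K$ satisfy $\xi_l=o(\rho^{1-1/k})$. The only remaining term is
$$J\xi_k=T_k\zeta_k(w)+o(\rho^{1-1/k}),\qquad T_k=J(0)|_{E_k}.$$
Here $T_k$ is the diagonal block of $G_k(0)^{-1}$ on $E_k$, so it lies within $\delta/(1-\delta)$ of the identity. □

## 3.3 Local Convergence

We now prove the substitute for Ostrowski's Theorem. The directions in $E_2$ are controlled by the linearisation and the rest by the normal form. Combining a fast and a slow Lyapunov function in this way is standard in singular perturbation theory [Kha, Ch. 11].

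**Theorem 3.7.** For all $d$ and $K$ there is $\delta\in(0,1)$ with the following property. Let $\bar\theta=0$ be a non-flat SFP of type $K$ in a smooth game on $\mathbb R^d$. In (2.1), let $X$ be smooth and $r=O(\|\xi\|^2)$ near $0$, where $r$ need not be continuous. Assume that

(i) $\bar X$ is invertible and $\|\Pi_3(\bar X^{-1}-I)\Pi_3\|\le\delta$;

(ii) the restriction of $I-\alpha\bar H\bar X$ to $N^\perp$ has spectral radius less than $1$.

Then the iteration converges locally at $0$ with type $K$.

*Proof.* Let $\delta_1=\delta_1(d,K)$ be given by Proposition B.2, and put $\delta=\delta_1/(1+\delta_1)$. Take $y_k$, $y_Z$ and $T_k$ from Proposition 3.6. The map $T=\bigoplus_{k>2}T_k$ acts on the *slow space* $E_s=\bigoplus_{k>2}E_k$, and $\|T-I\|\le\delta_1$. Define also $y_2=\xi_2$.

Write $\theta^+$ for the successor of $\theta$, and $\Delta f=f(\theta^+)-f(\theta)$. All estimates are as $\theta\to0$, with $\alpha$ fixed.

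*One step.* By (3.4), we have $r=O(\rho)$ and $\|\theta^+-\theta\|^2=O(\rho)$. Taylor's theorem and Proposition 3.6 give, for $k>2$,
$$y_k=w_k+O(\rho^{1/(k-1)}),\qquad\Delta y_k=-\alpha T_k\zeta_k(w)+o(\rho^{1-1/k}),\qquad\Delta y_Z=O(\rho).\tag{3.5}$$

Let $M$ be the restriction in (ii). Since $\theta^+-\theta=-\alpha\bar Xy_2+o(\rho^{1/2})$ and $\bar H$ has range $E_2$,
$$y_2(\theta^+)=My_2+o(\rho^{1/2}).$$
The positive definite quadratic form $W(v)=\sum_{j\ge0}\|M^jv\|^2$ satisfies $W(Mv)=W(v)-\|v\|^2$. Using (3.3),
$$\Delta W(y_2)=-\|\zeta_2(w)\|^2+o(\rho).\tag{3.6}$$

*The reduced field.* Write $w=w_2+s$ with $s\in E_s$, and let $\zeta_s$ be the component of $\zeta$ in $E_s$. Every monomial of $\zeta_2$ has weight $1/2$, which is already the weight of a coordinate of $w_2$. Hence $\zeta_2(w)=\bar Hw_2+\zeta_2(s)$. The zeros of $\zeta_2$ therefore form the graph of the polynomial map
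$$\phi(s)=-(\bar H|_{E_2})^{-1}\zeta_2(s).$$

Define $\eta(s)=\zeta(s+\phi(s))$. This is a homogeneous polynomial map of $E_s$ into itself. It is monotone, because for points $w,w'$ of the graph lying over $s,s'$ we have
$$\langle\eta(s)-\eta(s'),s-s'\rangle=\langle\zeta(w)-\zeta(w'),w-w'\rangle .$$
By (3.2), $\langle\eta(s),s\rangle>0$ for $s\ne0$. Proposition B.2 provides a symmetric positive definite $P=\bigoplus_{k>2}P_k$ with $\langle Ps,T\eta(s)\rangle>0$ for $s\ne0$.

*The Lyapunov function.* For $\Lambda>0$, put
$$V=\Lambda W(y_2)+\frac12\sum_{2<k\le K}\langle y_k,P_ky_k\rangle .$$
Since $\|\Delta y_k\|^2=o(\rho)$ for $k>2$, equations (3.5) and (3.6) give
$$\Delta V=-g(w)+o(\rho),\qquad g(w)=\alpha\langle Ps,T\zeta_s(w)\rangle+\Lambda\|\zeta_2(w)\|^2 .$$
On the compact set $\Sigma=\{\rho=1\}$, the first term of $g$ is positive wherever $\zeta_2$ vanishes. So $g>0$ on $\Sigma$ for large $\Lambda$, which we now fix. As $g(D_\epsilon w)=\epsilon g(w)$, there is $c>0$ such that near $0$,
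$$\Delta V\le-c\rho .\tag{3.7}$$

The map $(y_2,\dots,y_K)$ vanishes on $Z$ near $0$. Its derivative at $0$ along $E$ is block triangular, with invertible diagonal blocks $\bar H|_{E_2},I,\dots,I$. Hence $V$ lies between two positive multiples of $\|w\|^2$ near $0$. Since $\rho$ is at least a positive multiple of $\|w\|^K$ there, we also have
$$\Delta V\le-c'V^{K/2}\tag{3.8}$$
for some $c'>0$.

*Convergence.* Fix a ball about $0$ small enough that these estimates hold at its points and their successors. Suppose $\theta_0,\dots,\theta_t$ lie in it. By (3.7),
$$V(\theta_{t+1})\le V(\theta_0),\qquad\sum_{j\le t}\rho(\theta_j)\le V(\theta_0)/c .$$
By (3.5), the total movement of $y_Z$ is then $O(V(\theta_0))$. Since $y_Z=z+O(\|w\|)$, we obtain $\|\theta_{t+1}\|\le C\|\theta_0\|$ with $C$ independent of $t$. By induction, the iterates never leave the ball if $\theta_0$ is small.

Now $V(\theta_t)\to0$ by (3.8). The sequence $y_Z(\theta_t)$ converges, and its movement after time $t$ is $O(V(\theta_t))$. So $\theta_t$ converges to a point $\theta_\infty\in Z$ near $0$, which is an SFP, and
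$$\|\theta_t-\theta_\infty\|=O\big(V(\theta_t)^{1/2}\big).$$
If $K=2$, then (3.8) gives geometric decay. Otherwise put $q=K/2-1$. By (3.8) and convexity of $x\mapsto x^{-q}$, the quantity $V^{-q}$ grows by at least $qc'$ per step while $V>0$. Thus $V(\theta_t)=O(t^{-1/q})$. This proves parts 1 and 2 of Definition 2.7.

*The lower bound.* Let $K>2$ and $V_K=\frac12\langle y_K,P_Ky_K\rangle$. By (3.5) and Young's inequality, near $0$,
$$|\Delta V_K|\le C\|y_K\|\rho^{1-1/K}+o(\rho)\le\frac c4\rho+C_1V_K^{K/2}.$$
Put $\Phi=\frac32V_K-V$ and $\Psi=2V_K-V$. By (3.7),
$$\Delta\Phi,\ \Delta\Psi\ \ge\ \frac c2\rho-2C_1V_K^{K/2}.\tag{3.9}$$
We check that $\Phi>0$ is preserved near $0$. There are two cases.

- If $\Phi>V_K/4$, then $\Phi(\theta^+)>V_K/4-2C_1V_K^{K/2}\ge0$.
- If $0<\Phi\le V_K/4$, then $V_K/4\le V-V_K=O(\rho^{2/(K-1)})$. Hence $V_K^{K/2}=o(\rho)$, and $\Delta\Phi\ge0$ by (3.9).

On the open set $\{\Phi>0\}$ we have $V_K/2<\Psi\le V$. So (3.9) gives $\Psi(\theta^+)\ge\Psi(1-C_2\Psi^q)$, and $\Psi^{-q}$ grows by at most a constant per step. Therefore $\liminf_tt^{1/q}V(\theta_t)>0$. Since $\|\theta_t-\theta_\infty\|\ge\operatorname{dist}(\theta_t,Z)$, this is the required lower bound.

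Finally, for small non-zero $\theta\in E_K$ we have $y_K=\theta$, $y_k=0$ for $2<k<K$, and $W(y_2)=O(\|\theta\|^K)$. So $\Phi(\theta)>0$, and $0$ lies in the closure of $\{\Phi>0\}$. □

## 3.4 Lookahead, Consensus Optimisation and SGA

**Corollary 3.8.** Let $\bar\theta$ be a non-flat SFP of type $K$ in a smooth game. For all sufficiently small $\alpha>0$, the following algorithms converge locally at $\bar\theta$ with type $K$: LA, SLA, CO with fixed $\gamma>0$, and SGA with fixed $\lambda>0$ satisfying $\lambda\|S(\bar\theta)\|<4$.

*Proof.* We verify the conditions of Theorem 3.7. For LA and SLA, (i) holds because $\bar X\to I$ as $\alpha\to0$. Condition (ii) is Proposition A.2, with $D=\bar H_d$ and $D=0$ respectively.

For CO and SGA, we have $\langle v,\bar Xv\rangle\ge\|v\|^2$, and $\bar X$ is the identity on $N$ by Proposition A.1. So (i) holds. Evaluating $S$ and $A$ at $\bar\theta$, the quantity $\langle v,\bar H\bar Xv\rangle$ equals
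$$\langle v,Sv\rangle+\gamma\|\bar H^\intercal v\|^2\qquad\text{or}\qquad\langle v,Sv\rangle-\lambda\langle Sv,Av\rangle+\lambda\|Av\|^2$$
respectively, as in [Mes] and [Bal]. Both are positive for non-zero $v\in N^\perp$. For the second, this follows from $\|Sv\|^2\le\|S\|\langle v,Sv\rangle$ and $\lambda\|S\|<4$. Hence $I-\alpha\bar H\bar X$ is a strict contraction of $N^\perp$ for small $\alpha$. □

# Chapter 4. Stable Opponent Shaping

## 4.1 Theoretical Guarantees

**Theorem 4.1.** Let $\bar\theta$ be an SFP of an analytic game, or more generally a non-flat SFP of a smooth game, and let $K$ be its type. There is $\alpha_0>0$, depending only on $K$ and the block matrix $H(\bar\theta)$, such that SOS converges locally at $\bar\theta$ with type $K$ for all $0<\alpha<\alpha_0$ and all $a,b\in(0,1)$.

That is, iterates starting near $\bar\theta$ stay near it and converge to an SFP. The convergence is geometric if $K=2$. If $K>2$, the error is $O(t^{-1/(K-2)})$, and this order is attained on an open set of initialisations accumulating at $\bar\theta$.

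*Proof.* Near $\bar\theta$ we have $\|\xi\|<b$, so $0\le p\le\|\xi\|^2$. Since $\chi$ is locally bounded, $r=\alpha^2p\chi=O(\|\xi\|^2)$.

The matrix $X=I-\alpha H_o$ is smooth. Condition (i) of Theorem 3.7 holds as soon as $\alpha\|\bar H_o\|\le\delta/(1+\delta)$, where $\delta$ depends only on $d$ and $K$. By Proposition A.2 with $D=\bar H_d$, condition (ii) holds for all $\alpha$ below a bound depending only on $\bar H$ and its blocks. The result follows from Theorem 3.7. □

In the humility game this gives geometric convergence to the line of equilibria. In Example 2.6, where the linearisation of SOS is the identity, it gives convergence to the origin with worst-case order exactly $t^{-1/6}$.

**Remark 4.2.** The case $N=0$ is [Let, Th. 4.2]. There $V=\Lambda W(\xi)$, and the estimate $\Delta W(\xi)=-\|\xi\|^2+o(\|\xi\|^2)$ needs only twice continuously differentiable losses and an invertible $\bar H\succeq0$. Our additional hypotheses are therefore used only at singular points.

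**Remark 4.3.** The proof uses only the bound $r=O(\|\xi\|^2)$ on the shaping term. It applies equally to the agentwise version of SOS in [Let, Rem. 4.7]. The neighbourhood and constants in Definition 2.7 may depend on the whole game and the hyperparameters, although $\alpha_0$ does not.

## 4.2 Caveat

Non-flatness cannot be removed from Theorem 4.1, even if the fixed point is unique.

**Proposition 4.4.** There is a smooth four-player game, with $H\succeq0$ everywhere and the origin as its only fixed point, that has the following property. For every sufficiently small $\alpha>0$ and all $a,b\in(0,1)$, there is an open set of initialisations, accumulating at the origin, from which the SOS iterates stay bounded away from the origin.

*Proof.* *The game.* Choose a smooth function $\beta:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1]$, equals $1$ on $[3,\infty)$, and has $\beta'>0$ on $(1,3)$. Choose a smooth function $\sigma$ that equals $0$ on $[0,3/2]$ and $1$ on $[5/2,\infty)$. For $w\in\mathbb C=\mathbb R^2$, put
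$$\psi_\pm(w)=C\beta(|w|)\frac w{|w|}\pm i\sigma(|w|)w .$$
In the polar frame at radius $x$, the symmetric part of $\nabla\psi_\pm$ is
$$\begin{pmatrix}C\beta'(x)&\pm x\sigma'(x)/2\\\pm x\sigma'(x)/2&C\beta(x)/x\end{pmatrix}.$$
Since $\beta\beta'$ has a positive lower bound on the support of $\sigma'$, we can fix $C$ so large that $\psi_\pm$ are monotone.

Let $s_j=1/j!$ and $\epsilon_j=e^{-j!}$, and define
$$\psi(w)=\sum_{j\ge1}\epsilon_js_j\,\psi_{(-1)^j}(w/s_j),$$
where the subscript selects the sign. For $m\ge1$, the $m$th derivative of the $j$th term is uniformly $O(\epsilon_js_j^{1-m})$, which is summable. So $\psi$ is smooth and monotone, with zero Taylor series at $0$. Its radial component is positive for $w\ne0$.

Give each of four players one real parameter, and write $u=\theta^1+i\theta^2$ and $v=\theta^3+i\theta^4$. In the orthogonal coordinates $f=(2u+v)/\sqrt5$ and $w=(2v-u)/\sqrt5$, define
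$$\xi=\big(5(1+i)f,\ \psi(w)\big).$$
This is the simultaneous gradient of a smooth game, whose losses are obtained by integrating each player's component in that player's own parameter. We have $H\succeq0$ everywhere, and the origin is the only fixed point.

*One step.* In the original coordinates, $\bar H_d=\operatorname{diag}(4,4,1,1)$. In the coordinates $(f,w)$, the matrix $\bar X=I-\alpha\bar H+\alpha\bar H_d$ is therefore complex linear, with entries
$$X_{11}=1-\alpha(8/5+5i),\qquad X_{12}=X_{21}=-6\alpha/5,\qquad X_{22}=1+8\alpha/5 .$$
Put
$$y=w-\frac{X_{21}}{X_{11}}f,\qquad\mu=1-5\alpha(1+i)X_{11},\qquad\omega=X_{22}-\frac{X_{12}X_{21}}{X_{11}} .$$
For all small $\alpha>0$ we have $|\mu|<1$, $|y-w|\le|f|$ and $\operatorname{Im}\omega\ne0$. Fix such an $\alpha$. Near the origin, an SOS step satisfies
$$f^+=\mu f+O(|\psi(w)|+e),\qquad y^+=y-\alpha\omega\psi(w)+O(e),\tag{4.1}$$
where $e=\|\nabla\psi(w)\|\|\xi\|+\|\xi\|^2$. In particular, $f^+=\mu f+o(\|\theta\|)$ and $y^+=y+o(\|\theta\|)$. So steps near the origin preserve the open cone $\mathcal C=\{|f|<|y|/10\}$.

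*Barriers.* Consider the annulus $\mathcal A_j=\{s_{j-1}/4\le|w|\le s_{j-1}\}$, for $j\ge12$. On it, the terms of $\psi$ with index below $j$ vanish, while all other terms have $\beta=\sigma=1$. Uniformly on $\mathcal A_j$ as $j\to\infty$,
$$\psi(w)=(-1)^ji\epsilon_jw+o(\epsilon_j|w|),\qquad\nabla\psi=O(\epsilon_j).$$

Take $\theta\in\mathcal C$ with $w\in\mathcal A_j$, and write $m_j=\epsilon_j|w|^2+|f|^2$. Then $\|\xi\|=O(|f|+\epsilon_j|w|)$ and $e=o(\|\xi\|)$. Also $\epsilon_j|w||f|\le\epsilon_j^{1/2}m_j$, and hence $|w|e=o(m_j)$. Substituting into (4.1),
$$\Delta|y|^2=2\alpha(-1)^j\operatorname{Im}(\omega)\,\epsilon_j|w|^2+o(m_j),\qquad\Delta|f|^2=-(1-|\mu|^2)|f|^2+o(m_j).$$

Put $Q_\pm=(|y|^2\pm|f|^2)^{1/2}$ on $\mathcal C$. Call $j$ *outward* if $(-1)^j\operatorname{Im}\omega>0$, and *inward* otherwise. For large $j$, the step above cannot decrease $Q_-$ if $j$ is outward, and cannot increase $Q_+$ if $j$ is inward.

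For $\theta\in\mathcal C$ near the origin, $Q_\pm(\theta)$ and $Q_\pm(\theta^+)$ all lie within $1\%$ of $|y|$, while $|w|$ lies within $10\%$ of $|y|$. Hence any step in which $Q_+$ or $Q_-$ crosses the level $s_{j-1}/2$ starts with $w\in\mathcal A_j$.

Fix a large inward $j$. It follows that the open set $\mathcal C\cap\{Q_+<s_{j-1}/2\}$ is forward invariant. Given $\theta_0$ in this set, choose an outward $l>j$ with $s_{l-1}/2<Q_-(\theta_0)$. Then $Q_-(\theta_t)>s_{l-1}/2$ for all $t$. □

# Chapter 5. Conclusion

In analytic games, SOS needs no invertibility assumption to converge locally at stable fixed points, where the Hessian is positive semi-definite in a neighbourhood. Monotonicity forces a weighted homogeneous normal form, and a change of coordinates keeps the second-order correction from mixing its scales. The type $K$ then determines the rate. For smooth games the same holds at non-flat points, and it can fail at flat ones.

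These results are local and concern exact gradients. We have not estimated the size of the neighbourhood, and we do not know whether the dependence of $\alpha_0$ on $K$ is necessary.

# Appendix A. Linear Algebra

**Proposition A.1.** Let $M\succeq0$. If $\langle u,Mu\rangle=0$, then $Mu=-M^\intercal u$. Consequently $\ker M=\ker M^\intercal$, and $M$ is invertible on its range $(\ker M)^\perp$.

*Proof.* The symmetric positive semi-definite matrix $M+M^\intercal$ annihilates every vector on which its quadratic form vanishes. Apply this to vectors in either kernel. □

The weight $I+\alpha D$ in the next proof comes from the similarity transformation in [Let, Th. 3.12]. We give a direct argument that covers singular matrices and the discrete step.

**Proposition A.2.** Let $M\succeq0$, let $D$ be symmetric, and put $X=I-\alpha(M-D)$. For all sufficiently small $\alpha>0$, the restriction of $I-\alpha MX$ to the range of $M$ has spectral radius less than $1$.

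*Proof.* The matrix $P=I+\alpha D$ is positive definite for small $\alpha$. For $v$ in the range of $M$, put $u=Xv$ and $v^+=v-\alpha Mu$. Since $Pv=u+\alpha Mv$,
$$\begin{aligned}\langle v^+,Pv^+\rangle-\langle v,Pv\rangle&=-2\alpha\langle Mu,u\rangle-2\alpha^2\langle Mu,Mv\rangle+\alpha^2\langle Mu,PMu\rangle\\&\le-\alpha^2\|Mv\|^2+O(\alpha^3)\|v\|^2 .\end{aligned}$$
By Proposition A.1, $\|Mv\|$ is at least a fixed positive multiple of $\|v\|$. For small $\alpha$, the map is therefore a strict contraction in the norm defined by $P$. □

# Appendix B. Analysis and Topology

The first result is Minty's classical argument [Min].

**Proposition B.1.** Let $g$ be continuous and monotone on an open convex set $\Omega$, and let $x\in\Omega$. Then $g(x)=v$ if and only if $\langle g(x')-v,x'-x\rangle\ge0$ for all $x'\in\Omega$. In particular, the zeros of $g$ form a convex set.

*Proof.* Necessity is monotonicity. For sufficiency, take $x'=x+\tau h$, divide by $\tau$ and let $\tau\downarrow0$. This gives $\langle g(x)-v,h\rangle\ge0$ for all $h$. For $v=0$, the criterion describes an intersection of half-spaces with $\Omega$. □

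The next result is what makes $\alpha_0$ independent of the higher Taylor coefficients. Its proof normalises by ellipsoids of maximal volume, an idea due to John [Joh].

**Proposition B.2.** For all $d$ and $K$ there is $\delta_1>0$ with the following property. Let $E_s=\bigoplus_{2<k\le K}E_k$ have dimension at most $d$. Let $\eta:E_s\to E_s$ be a monotone homogeneous polynomial map with $\langle\eta(s),s\rangle>0$ for $s\ne0$. If $T=\bigoplus_kT_k$ satisfies $\|T-I\|\le\delta_1$, then there is a symmetric positive definite $P=\bigoplus_kP_k$ such that
$$\langle Ps,T\eta(s)\rangle>0\qquad\text{for all }s\ne0 .$$

*Proof.* There are finitely many possibilities for the dimensions of the $E_k$, so we fix them and discard the trivial summands. Homogeneous polynomial maps of $E_s$ form a finite-dimensional space. They have no linear part, because each coordinate has weight at most $1/3$ and each component has weight at least $2/3$.

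Write $m_\eta(s)=\langle\eta(s),s\rangle$. On $E_k$, this is a homogeneous polynomial of degree $k$. For monotone $\eta$, Proposition 3.2(a) shows that $m_\eta(u)=0$ implies $\eta(u)=0$.

*A compact family.* Call a monotone homogeneous map $\eta$ *normalised* if, for each $k$, the unit ball of $E_k$ lies in $\{m_\eta\le1\}$ and has maximal volume among the ellipsoids of $E_k$ centred at $0$ that do so. Let $\mathcal F$ be the closure of the set of normalised maps.

This set is bounded. Otherwise, dividing by norms and passing to a limit gives a non-zero monotone homogeneous $\eta$ with $m_\eta=0$ on every $E_k$. Then $\eta$ vanishes on every $E_k$, and Proposition 3.2(b) gives $\eta=0$. So $\mathcal F$ is compact.

Next, every $\eta\in\mathcal F$ has $m_\eta>0$ away from $0$. Otherwise, by Proposition 3.2(c), it vanishes at a unit vector $u$ in some $E_k$. By part (b), $m_\eta(x+\tau u)=m_\eta(x)$ for all $x$ and $\tau$. Hence $m_\eta\le2^{-k}$ on the cylinder
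$$\{x\in E_k:\|x\|\le1/2\}+\mathbb Ru .$$
This cylinder contains a compact ellipsoid, centred at $0$, of larger volume than the unit ball. Any normalised $\eta'$ close enough to $\eta$ has $m_{\eta'}\le1$ on this ellipsoid, contradicting maximality.

By compactness, there is $\delta_2>0$ such that
$$\langle Ls,\eta(s)\rangle>0\tag{B.1}$$
whenever $\eta\in\mathcal F$, $\rho(s)=1$ and $\|L-I\|\le\delta_2$. If $L$ preserves each $E_k$, homogeneity extends (B.1) to all $s\ne0$.

*The general case.* Let $\eta$ be as in the statement. Each set $\{m_\eta\le1\}\cap E_k$ is a compact neighbourhood of $0$ in $E_k$, so it contains a centred ellipsoid of maximal volume. Write this ellipsoid as the image of the unit ball under a symmetric positive definite $R_k$, and put $R=\bigoplus_kR_k$. Then $\hat\eta(s)=R\eta(Rs)$ is normalised.

In each $E_k$, choose an orthonormal eigenbasis of $R_k$ with eigenvalues $r_1\ge r_2\ge\cdots$. Consider the linear map that sends a symmetric matrix $P_k$ to the entries of $T_k^\intercal P_k$ on and below the diagonal. It is an isomorphism when $T_k=I$. So for small $\delta_1$ there is a symmetric $P_k=I+O(\delta_1)$ for which
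$$L_k=T_k^\intercal P_k=I+O(\delta_1)$$
is upper triangular with unit diagonal. The implied constants depend only on $d$.

Passing from $L_k$ to $R_k^{-1}L_kR_k$ multiplies the $(i,j)$ entry by $r_j/r_i$, which is at most $1$ for $i\le j$. With $L=\bigoplus_kL_k$, it follows that $R^{-1}LR=I+O(\delta_1)$, however ill-conditioned $R$ may be.

Choose $\delta_1$ so small that each $P_k$ is positive definite and $\|R^{-1}LR-I\|\le\delta_2$. For $s=R\hat s\ne0$, inequality (B.1) gives
$$\langle Ps,T\eta(s)\rangle=\langle Ls,\eta(s)\rangle=\langle R^{-1}LR\hat s,\hat\eta(\hat s)\rangle>0 .\qquad\square$$
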